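# The Price of Separable Operator-valued Kernels in Learning from Functional Response Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized least squares with a separable operator-valued kernel is solved by two small eigendecompositions. We determine what is lost by using only such kernels. Let $K$ be a nonnegative kernel with trace-class values that is a sum of $r$ separable terms, which need not be nonnegative themselves. On every sample and for every $k$, the variance left unexplained by the $k$ leading eigenfunctions of $K$ is matched, within a factor $1+\varepsilon$, by $O(\varepsilon^{-6}rk)$ leading eigenfunctions of one separable kernel, chosen for that sample and that $k$. The implied constant is absolute. The construction costs as much as the separable algorithm, up to logarithms and a factor $r^2$.

For a Gaussian target with covariance $K$, white noise and a bounded signal-to-noise ratio, we deduce that a transductive separable predictor with $O_\varepsilon(rn)$ examples comes within a factor $1+\varepsilon$ of the best risk attainable from $n$ examples, under every input distribution. A kernel built from composition operators shows that the factor $r$ is necessary, both in the approximation theorem and for predictors that treat the output coordinates separately in a basis chosen without seeing the responses.

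## 1. Introduction

We study supervised learning when every label is a function, that is, an element of a Hilbert space $\mathcal Y$ such as $L^2([0,1])$. Kadri et al. (2016) approach this problem with reproducing kernels whose values $K(x,z)$ are operators on $\mathcal Y$. Their estimator is obtained from the system $(\mathbf K+\lambda I)\mathbf u=\mathbf y$, where $\mathbf K=[K(x_i,x_j)]$ is the block operator kernel matrix. They solve it for *separable* kernels $K(x,z)=g(x,z)T$. In that case $\mathbf K=G\otimes T$, and it suffices to diagonalize $G$ and $T$. With $n$ examples and $d$ basis functions this takes $O(n^3+d^3)$ operations, against $O(n^3d^3)$ for elimination on a general system.

Separability is a strong assumption, since it imposes the same input kernel, up to scale, on every component of the response. Kadri et al. end their paper by asking for nonseparable kernels that can express several levels of smoothness. The most common candidates have the form

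$$K(x,z)=\sum_{\nu=1}^r g_\nu(x,z)\,T_\nu. \tag{1}$$

Already for $r=2$, the spectral algorithm no longer applies in general. One therefore has to choose between the kernel that describes the data and a kernel that is easy to use. How many more examples does the second choice require?

It is not evident that the answer can be bounded in terms of $r$. A kernel of the form (1) can be far from every separable kernel, and the operators $T_\nu$ need not commute. The terms can also cancel, so that each has a much larger capacity than their sum. We show that, for trace-class kernels and white noise, the worst-case answer is a factor of order $r$, whatever the output dimension and the decay of the spectrum. The reason is that the leading eigenspace of $\mathbf K$ is nearly contained in a leading eigenspace of a separable kernel that is only $O(r)$ times larger.

Section 2 discusses earlier work and lists the contributions. Section 3 fixes the notation. Section 4 proves the approximation theorem by an explicit algorithm, and Section 5 applies it to learning. Section 6 shows that the factor $r$ is necessary. Two proofs are given in the appendices.

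## 2. The Interplay of Separability and Statistical Efficiency

In machine learning, sums of nonnegative separable kernels are known as linear models of coregionalization (Álvarez et al., 2012). The entangled kernels of Huusari and Kadri (2021) go beyond such sums. The resulting linear systems are solved iteratively (Kadri et al., 2012), or made easy by orthogonality assumptions (Bruinsma et al., 2020). Maddox et al. (2021) note the lack of an efficient direct solver for more than two Kronecker terms. Spectra of sums of nonnegative terms have been bounded by Weyl's inequality (Herlands et al., 2016) and, for two terms, by majorization (Alhejji and Kelson-Packer, 2026).

Learning rates are known for trace-class kernels (Caponnetto and De Vito, 2007), for separable kernels without a trace condition (Li et al., 2024), and for stochastic approximation with general kernels (Yang and Shi, 2025). These analyses use one kernel both to describe the target and to compute the estimate. They do not measure the cost of replacing it by a separable one.

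In functional data analysis, product bases are a standard substitute for the Karhunen–Loève basis of a two-way process (Chen et al., 2017). The substitution is exact under weak separability (Lynch and Chen, 2018). Expansions of the form (1) are used when separability fails (Masak et al., 2023). We know of no earlier dimension-free comparison between leading separable eigenspaces and the Karhunen–Loève expansion for these covariances.

The closest result that we know comes from quantum information. Arad et al. (2024) show that a normalized projection which is well approximated by an operator with few Kronecker terms is, after a small perturbation, dominated by a multiple of a product state. Their loss depends on the dimension.

Our proof borrows several ideas. The iteration of Section 4.3 is a regularized form of operator scaling (Gurvits, 2004), and its fixed-point equation is of the type studied by Helton et al. (2007). Franks et al. (2023) use scaling to extract subspaces. Scaling followed by a second-moment estimate is a known way to bound ranks from below (Barak et al., 2011). Lemma 4 is the Cauchy–Schwarz bound behind quantum maximal correlation (Beigi, 2013). The new step is to combine all shapes of product subspaces in one inequality, with no loss in the number of scales.

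The main contributions are the following, all for kernels with trace-class values:

- We prove that $O_\varepsilon(rk)$ leading eigenfunctions of a suitable separable kernel do as well as $k$ eigenfunctions of $\mathbf K$, within a factor $1+\varepsilon$ (Theorem 2).
- We give an algorithm that works on the input and output sides separately (Theorem 9). For Gaussian smoothing in white noise, it is within an absolute constant of the best separable kernel, whatever $r$ is (Theorem 10).
- We show that a factor $O(r)$ in the sample size compensates for separability at a bounded signal-to-noise ratio (Theorem 11).
- We give a matching lower bound for methods that treat output coordinates separately (Theorem 12).

## 3. Notations and Conventions

Throughout, $\mathcal Y$ is a real separable Hilbert space, and $\mathcal Y^n$ is identified with $\mathbb R^n\otimes\mathcal Y$. We write $A\le B$ if $B-A$ is positive, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Projections are orthogonal, and $\mathbf\Pi^\perp=I-\mathbf\Pi$. The letter $C$ denotes absolute constants. The symbol $\mathbf K=[K_{ij}]$ always stands for a positive trace-class operator on $\mathcal Y^n$.

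**Definition 1** (separation rank). A kernel has separation rank at most $r$, where $r\ge1$, if its values span a space of dimension at most $r$. The same term applies to $\mathbf K$ and its blocks, and then means that $\mathbf K=\sum_{\nu\le r}G_\nu\otimes T_\nu$. The factors need not be positive or symmetric.

This covers sums of $r$ separable kernels. It also covers the operator combination scheme $K(x,z)=T(x)T(z)^*$ of Kadri et al., with $r=s^2$, when the operators $T(x)$ span a space of dimension $s$. Every $\mathbf K$ has separation rank at most $n^2$.

**Definition 2** (tail and effective dimension). For a positive trace-class operator $A$ with eigenvalues $\theta_1\ge\theta_2\ge\cdots$, let

$$\tau_k(A)=\sum_{i>k}\theta_i,\qquad \mathcal N_A(\lambda)=\sum_i\frac{\theta_i}{\theta_i+\lambda}.$$

Thus $\tau_k(A)$ is the least value of $\operatorname{tr}(A\Pi^\perp)$ over all projections $\Pi$ of rank at most $k$. If $k$ is the number of eigenvalues above $\eta\lambda$, where $\eta>0$, then

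$$\eta k+\tau_k(A)/\lambda\le(1+\eta)\,\mathcal N_A(\lambda). \tag{2}$$

**Definition 3** (staircase). Let $(u_i)$ and $(v_j)$ be orthonormal families in $\mathbb R^n$ and $\mathcal Y$. Let $D$ be a finite set of pairs of positive integers that is closed under decreasing either coordinate. The projection onto the span of $\{u_i\otimes v_j:(i,j)\in D\}$ is called a staircase.

**Lemma 1** (staircases and separable kernels). *Let $\lambda>0$. The staircases are exactly the spectral projections on $(\lambda,\infty)$ of the operators $G\otimes T$ with $G,T\ge0$ and $T$ compact. Every staircase is also a limit, within a fixed finite-dimensional subspace, of least squares smoothers $(G\otimes T)(G\otimes T+\lambda I)^{-1}$.*

**Proof:** Ordering the eigenvalues of $G$ and $T$ shows that such a spectral projection is a staircase. Conversely, let $w_i$ be the lengths of the nonempty rows of $D$. For $M>1$, put

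$$G=\lambda\sum_iM^{2w_i+1}u_iu_i^*,\qquad T=\sum_{j\le w_1}M^{-2j}v_jv_j^*.$$

The eigenvalues of $G\otimes T$ are at least $\lambda M$ on $D$ and at most $\lambda/M$ elsewhere. Now let $M\to\infty$. If $D$ is empty, take $G=0$ and $T=0$. ∎

A staircase is therefore a limiting case of the algorithm of Kadri et al., and it can be applied at the same cost.

## 4. Separable Approximation of Block Operator Kernel Matrices

### 4.1 The Approximation Theorem

**Theorem 2** (separable eigenspaces are nearly optimal). *Let $\mathbf K$ be positive, of trace class and of separation rank at most $r$. For every $k\ge1$ and $\varepsilon\in(0,1]$ there is a staircase $\mathbf\Pi$ such that*

$$\operatorname{rank}\mathbf\Pi\le C\varepsilon^{-6}rk,\qquad \operatorname{tr}(\mathbf K\mathbf\Pi^\perp)\le(1+\varepsilon)\,\tau_k(\mathbf K),\qquad \|\mathbf\Pi^\perp\mathbf K\mathbf\Pi^\perp\|\le\frac{\tau_k(\mathbf K)}k.$$

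**Theorem 3** (separable majorant). *Under the same hypotheses, for every $\lambda>0$ there are positive finite-rank $G$ and $T$ such that*

$$\mathbf K\le G\otimes T+\lambda I\qquad\text{and}\qquad\mathcal N_{G\otimes T}(\lambda)\le Cr\,\mathcal N_{\mathbf K}(\lambda).$$

The proof has three steps. We first show that $\mathbf K$ cannot place much evenly spread variance on product subspaces unless it has many large eigenvalues or a large tail. Next, for each pair $(a,b)$, a scaling iteration either finds such evenly spread variance or singles out about $a$ input directions and $b$ output directions that must be retained. Finally, we assemble the retained directions into a staircase.

We compare the result with two kinds of competitors at once.

**Definition 4** (benchmark). A benchmark for $\mathbf K$ is a pair $(m,\tau)$ of one of the following forms:

- $(rk,\ \tau_k(\mathbf K))$, for an integer $k\ge0$;
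- $(4\operatorname{rank}\mathbf\Pi_*,\ \operatorname{tr}(\mathbf K\mathbf\Pi_*^\perp))$, for a staircase $\mathbf\Pi_*$.

In both cases $m$ is an integer, and $\tau=\operatorname{tr}\mathbf K$ if $m=0$.

### 4.2 A Packing Inequality

For positive operators $P$ on $\mathbb R^n$ and $Q$ on $\mathcal Y$, define

$$\mathcal G(Q)=[\operatorname{tr}(K_{ij}Q)]_{i,j},\qquad\mathcal T(P)=\sum_{i,j}P_{ij}K_{ij}.$$

These are partial traces of positive operators, so both maps preserve the order. Moreover,

$$\operatorname{tr}(\mathbf K(P\otimes Q))=\operatorname{tr}(P\mathcal G(Q))=\operatorname{tr}(Q\mathcal T(P)).$$

**Definition 5** (admissible pair, chain). A pair $(P,Q)$ of positive contractions is $(a,b)$-admissible if

$$\|P^{1/2}\mathcal G(Q)P^{1/2}\|\le b\qquad\text{and}\qquad\|Q^{1/2}\mathcal T(P)Q^{1/2}\|\le a.$$

A chain is a finite sequence of pairs $(a_\ell,b_\ell)$ of positive numbers with $a_{\ell+1}\le a_\ell/2$ and $b_{\ell+1}\ge2b_\ell$. Its weight is $S=\sum_\ell a_\ell b_\ell$.

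Since $\|P^{1/2}ZP^{1/2}\|=\|Z^{1/2}PZ^{1/2}\|$ for $Z\ge0$, a pair remains admissible when $P$ and $Q$ are replaced by smaller positive operators. Along a chain,

$$b_\ell a_j\le4^{-(j-\ell)}a_\ell b_j\qquad(\ell\le j). \tag{3}$$

A Hilbert–Schmidt operator of separation rank at most $r$ has a *Schmidt decomposition* $\sum_\nu c_\nu G_\nu\otimes T_\nu$. It has at most $r$ terms, the coefficients $c_\nu$ are positive, and both families of factors are orthonormal for the Hilbert–Schmidt inner product. This is the singular value decomposition of the operator viewed as a two-way tensor.

**Lemma 4.** *Let $(P,Q)$ be $(a,b)$-admissible and $(P',Q')$ be $(a',b')$-admissible. Then*

$$\mathbf M=(P\otimes Q)^{1/2}\,\mathbf K\,(P'\otimes Q')^{1/2}$$

*has at most $r$ Schmidt coefficients, each at most $\sqrt{ba'}$. In particular, $\|\mathbf M\|_2^2\le rba'$.*

**Proof:** Multiplication by Kronecker products does not increase the separation rank. Let $\|G\|_2=\|T\|_2=1$. Then $\operatorname{tr}((G\otimes T)^*\mathbf M)$ is the Hilbert–Schmidt inner product of

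$$(G^*\otimes I)(P\otimes Q)^{1/2}\mathbf K^{1/2}\qquad\text{and}\qquad(I\otimes T)(P'\otimes Q')^{1/2}\mathbf K^{1/2}.$$

Their squared norms are $\operatorname{tr}(GG^*P^{1/2}\mathcal G(Q)P^{1/2})\le b$ and $\operatorname{tr}(T^*TQ'^{1/2}\mathcal T(P')Q'^{1/2})\le a'$. Apply the Cauchy–Schwarz inequality with $G=G_\nu$ and $T=T_\nu$. ∎

**Lemma 5** (packing). *Let $(a_\ell,b_\ell)$ be a chain of weight $S$. Let $(P_\ell,Q_\ell)$ be $(a_\ell,b_\ell)$-admissible pairs with $\sum_\ell P_\ell\otimes Q_\ell\le I$. Then, for every benchmark $(m,\tau)$,*

$$\sum_\ell\operatorname{tr}(\mathbf K(P_\ell\otimes Q_\ell))\le\tau+\sqrt{3mS}.$$

**Proof:** Put $\mathbf J_\ell=(P_\ell\otimes Q_\ell)^{1/2}$.

*Benchmarks of the first form.* The column operator $\mathbf J$ with entries $\mathbf J_\ell$ is a contraction, and the sum to be bounded is $\operatorname{tr}(\mathbf J\mathbf K\mathbf J^*)$. For $\ell\le j$, Lemma 4 and (3) give

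$$\|\mathbf J_\ell\mathbf K\mathbf J_j\|_2^2\le rb_\ell a_j\le r\,2^{-(j-\ell)}\sqrt{a_\ell b_\ell}\sqrt{a_jb_j}.$$

The other blocks are the adjoints of these. Since $\sum_{i\in\mathbb Z}2^{-|i|}=3$, we obtain $\|\mathbf J\mathbf K\mathbf J^*\|_2^2\le3rS$.

Split $\mathbf K=\mathbf K'+\mathbf K''$ into positive parts with $\operatorname{rank}\mathbf K'\le k$ and $\operatorname{tr}\mathbf K''=\tau_k(\mathbf K)$. The second part contributes at most $\tau_k(\mathbf K)$. Since $0\le\mathbf J\mathbf K'\mathbf J^*\le\mathbf J\mathbf K\mathbf J^*$, the first contributes

$$\operatorname{tr}(\mathbf J\mathbf K'\mathbf J^*)\le\sqrt k\,\|\mathbf J\mathbf K\mathbf J^*\|_2\le\sqrt{3rkS}.$$

*Benchmarks of the second form.* Let $D$, $(u_i)$ and $(v_j)$ define $\mathbf\Pi_*$. The case of empty $D$ is immediate. Otherwise, let $\Omega$ be the union of the rectangles $[0,i]\times[0,j]$ over $(i,j)\in D$. Its area is $|D|$. Let $t_\ell$ be the largest $t$ with $(ta_\ell,tb_\ell)\in\Omega$. Every $(i,j)\in D$ then satisfies $i\le t_\ell a_\ell$ or $j\le t_\ell b_\ell$.

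Fix $\ell$. Let $A$ project onto the orthogonal complement of the vectors $P_\ell^{1/2}u_i$ with $i\le t_\ell a_\ell$. Let $B$ do the same for the vectors $Q_\ell^{1/2}v_j$ with $j\le t_\ell b_\ell$. Then

$$(A\otimes B)\mathbf J_\ell\mathbf\Pi_*=0,\qquad I\le A\otimes B+(I-A)\otimes I+I\otimes(I-B).$$

Together with admissibility, these relations give

$$\operatorname{tr}(\mathbf J_\ell\mathbf K\mathbf J_\ell)\le\operatorname{tr}(\mathbf J_\ell^2\,\mathbf\Pi_*^\perp\mathbf K\mathbf\Pi_*^\perp)+2t_\ell a_\ell b_\ell.$$

The first terms sum to at most $\tau$.

The triangles with vertices $(0,0)$, $(t_\ell a_\ell,t_\ell b_\ell)$ and $(t_\ell a_\ell,t_\ell b_\ell/4)$ lie in $\Omega$. Their interiors are disjoint, because the slopes $b_\ell/a_\ell$ grow by a factor of at least 4. Hence $\frac38\sum_\ell t_\ell^2a_\ell b_\ell\le|D|$. By the Cauchy–Schwarz inequality,

$$2\sum_\ell t_\ell a_\ell b_\ell\le\sqrt{32|D|S/3}\le\sqrt{3mS}.\qquad∎$$

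### 4.3 A Scaling Iteration

For $a,b>0$, start from $P^{(0)}=I$ and define

$$Q^{(h)}=\big(I+\mathcal T(P^{(h)})/a\big)^{-1},\qquad P^{(h+1)}=\big(I+\mathcal G(Q^{(h)})/b\big)^{-1}. \tag{4}$$

**Lemma 6.** *For every $h\ge0$:*

*(i) $P^{(h+1)}\le P^{(h)}$ and $Q^{(h+1)}\ge Q^{(h)}$.*

*(ii) If $a$ decreases and $b$ increases, then $P^{(h)}$ increases and $Q^{(h)}$ decreases.*

*(iii) The pair $(P^{(h+1)},Q^{(h)})$ is $(a,b)$-admissible, and*

$$\operatorname{tr}(\mathbf K(P^{(h)}\otimes Q^{(h)}))=a\operatorname{tr}(I-Q^{(h)}),\qquad\operatorname{tr}(\mathbf K(P^{(h+1)}\otimes Q^{(h)}))=b\operatorname{tr}(I-P^{(h+1)}).$$

**Proof:** Each half of (4) reverses the order, and $P^{(1)}\le I$. This gives (i) and (ii) by induction. For $P=P^{(h+1)}$ and $Q=Q^{(h)}$, we have

$$P^{1/2}\mathcal G(Q)P^{1/2}=b(I-P),\qquad Q^{1/2}\mathcal T(P)Q^{1/2}\le Q^{1/2}\mathcal T(P^{(h)})Q^{1/2}=a(I-Q).$$

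Taking norms and traces gives (iii). ∎

Now fix $\varepsilon\in\{1/4,1/8,1/16,\dots\}$, and put

$$\delta=\varepsilon^2,\qquad L=\big\lceil\log_2(8+8\operatorname{tr}\mathbf K/\delta^2)\big\rceil.$$

The *grid* consists of the points $(a,b)=(\delta2^i,\delta2^j)$ with integers $i,j\ge0$. At each grid point we stop (4) at $h=2L^3$, and write

$$P^+=P^{(h)},\qquad Q=Q^{(h)},\qquad P=P^{(h+1)},\qquad e=\operatorname{tr}\big(\mathbf K((P^+-P)\otimes Q)\big).$$

The number $e\ge0$ measures the error made by stopping before convergence.

**Lemma 7.** *For every benchmark $(m,\tau)$ and every grid point, $e\le\big(m+2\tau+\sqrt{3mab}\big)/L$.*

**Proof:** See Appendix A. ∎

Call a grid point *heavy* if

$$b\,\|I-P\|_2^2+a\,\|I-Q\|_2^2\ge ab. \tag{5}$$

By Lemma 6(iii), the left side is at most $2\operatorname{tr}\mathbf K$. Heavy points therefore satisfy $ab\le2\operatorname{tr}\mathbf K$, and a chain of heavy points has length at most $L$.

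The following operator lets us combine different grid points. For $0\le P_1\le\dots\le P_p$ and $Q_1\ge\dots\ge Q_p\ge0$, with the conventions $P_0=0$ and $Q_{p+1}=0$, put

$$\mathbf W(P,Q)=\sum_\ell(P_\ell-P_{\ell-1})\otimes Q_\ell=\sum_\ell P_\ell\otimes(Q_\ell-Q_{\ell+1}). \tag{6}$$

The equality is summation by parts. The first expression shows that $\mathbf W$ increases with the sequence $Q$, and the second that it increases with the sequence $P$.

By Lemma 6(ii), the pairs computed along a chain of grid points are ordered in this way. The pairs $(P_\ell-P_{\ell-1},Q_\ell)$ are admissible, and their Kronecker products sum to at most $I$. For a chain of weight $S$, Lemma 5 thus gives

$$\operatorname{tr}(\mathbf K\,\mathbf W(P,Q))\le\tau+\sqrt{3mS}. \tag{7}$$

**Lemma 8.** *For every benchmark $(m,\tau)$, every chain of heavy points has weight $S\le16\tau+112m$.*

**Proof:** Write $P_\ell=(I+Z_\ell)^{-1}$, where $Z_\ell=\mathcal G(Q_\ell)/b_\ell$. For $\ell>1$ we have $Q_{\ell-1}\ge Q_\ell$ and $b_{\ell-1}\le b_\ell/2$, so $Z_{\ell-1}\ge2Z_\ell$. Consequently,

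$$P_\ell-P_{\ell-1}\ge(I+Z_\ell)^{-1}-(I+2Z_\ell)^{-1}\ge\tfrac12Z_\ell(I+Z_\ell)^{-2}.$$

This also holds for $\ell=1$, because $P_0=0$. Multiplying by $b_\ell Z_\ell$ and taking traces gives

$$\operatorname{tr}\big(\mathbf K((P_\ell-P_{\ell-1})\otimes Q_\ell)\big)\ge\tfrac12b_\ell\|I-P_\ell\|_2^2.$$

The operators $\mathcal T(P_\ell^+)/a_\ell$ at least double from one index to the next. The same argument therefore gives

$$\operatorname{tr}\big(\mathbf K(P^+_\ell\otimes(Q_\ell-Q_{\ell+1}))\big)\ge\tfrac12a_\ell\|I-Q_\ell\|_2^2.$$

Replacing $P_\ell^+$ by $P_\ell$ lowers the left side by at most the error $e_\ell$ at that grid point. We now sum over $\ell$, and use (5), both forms of (6), the bound (7) and Lemma 7:

$$S\le4\operatorname{tr}(\mathbf K\,\mathbf W(P,Q))+2\sum_\ell e_\ell\le8\tau+2m+6\sqrt{3mS}.$$

Since $6\sqrt{3mS}\le S/2+54m$, the claim follows. ∎

### 4.4 Building the Staircase

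The algorithm below uses the grid points just outside the heavy region. Its fourth step serves only to control the operator norm.

---

**Algorithm 1: Staircase selection**

**Input:** $\mathbf K$, a bound $r$ on its separation rank, a level $\mu>0$, and $\varepsilon\in\{1/4,1/8,\dots\}$.

1. Replace $\mathbf K$ by $\mathbf K/\mu$. Define $\delta$, $L$ and the grid as in Section 4.3, and run (4) at the grid points with $ab\le2\operatorname{tr}\mathbf K$.

2. List the heavy points that are maximal for the coordinatewise order as $(\alpha_1,\beta_1),\dots,(\alpha_p,\beta_p)$, with $\alpha_1>\dots>\alpha_p$. The case $p=0$ is allowed. Put $\alpha_{p+1}=\beta_0=\delta/2$.

3. For $1\le\ell\le p+1$, compute the pair $(P_\ell,Q_\ell)$ at the grid point $(a_\ell,b_\ell)=(2\alpha_\ell,2\beta_{\ell-1})$. Let $\bar A_\ell$ and $\bar B_\ell$ be the spectral projections of $P_\ell$ and $Q_\ell$ on $[1-\varepsilon,1]$.

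4. For $\ell\le j$, compute a Schmidt decomposition
$$(\bar A_\ell\otimes\bar B_\ell)\,\mathbf K\,(\bar A_j\otimes\bar B_j)=\sum_\nu c^{\ell j}_\nu\,G^{\ell j}_\nu\otimes T^{\ell j}_\nu.$$
Put
$$R_\ell=\sum_{j\ge\ell}2^{-(j-\ell)/2}\sum_\nu G^{\ell j}_\nu(G^{\ell j}_\nu)^*,\qquad R'_j=\sum_{\ell\le j}2^{-(j-\ell)/2}\sum_\nu(T^{\ell j}_\nu)^*T^{\ell j}_\nu.$$

5. Let $U_\ell$ be spanned by $\ker\bar A_\ell$ and the eigenvectors of $R_\ell$ with eigenvalue above $4r/a_\ell$. Let $V_\ell$ be spanned by $\ker\bar B_\ell$ and the eigenvectors of $R'_\ell$ with eigenvalue above $4r/b_\ell$.

6. Let $A_\ell$ project onto $(U_\ell+\dots+U_{p+1})^\perp$, and let $B_\ell$ project onto $(V_1+\dots+V_\ell)^\perp$. Put $A_0=0$.

**Output:** $\mathbf\Pi=\sum_{\ell=1}^{p+1}(A_\ell-A_{\ell-1})\otimes(I-B_\ell)$.

---

**Theorem 9** (guarantees of the algorithm). *The output $\mathbf\Pi$ is a staircase. Simultaneously for all benchmarks $(m,\tau)$ of the input $\mathbf K$,*

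$$\operatorname{rank}\mathbf\Pi\le64\,\varepsilon^{-4}\,(16\tau/\mu+112m), \tag{8}$$

$$\operatorname{tr}(\mathbf K\mathbf\Pi^\perp)\le(1+5\varepsilon)\tau+104\,m\mu/\varepsilon, \tag{9}$$

$$\|\mathbf\Pi^\perp\mathbf K\mathbf\Pi^\perp\|\le50\,r\mu. \tag{10}$$

*Suppose that $\dim\mathcal Y=d$, that $\mathbf K$ is given by $r$ Kronecker terms, and that eigendecompositions are counted at cubic cost. Then the algorithm uses $O(r^2L^5(n^3+d^3))$ arithmetic operations, where $L=O\big(\log(2+\operatorname{tr}\mathbf K/(\mu\varepsilon))\big)$.*

**Proof:** By homogeneity we may take $\mu=1$.

*The two chains.* The maximal heavy points form a chain. By Lemma 8, its weight satisfies $S\le16\tau+112m$.

The points $(a_\ell,b_\ell)$ also form a chain, and none of them is heavy. Indeed, a heavy $(a_\ell,b_\ell)$ would lie below some $(\alpha_i,\beta_i)$. Then $\alpha_i\ge2\alpha_\ell$ would force $i<\ell$, while $\beta_i\ge2\beta_{\ell-1}$ would force $i\ge\ell$.

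For $\ell\le p$ we have $a_\ell b_\ell\le2\alpha_\ell\beta_\ell$. The last product $a_{p+1}b_{p+1}$ is at most $2\alpha_p\beta_p$ if $p\ge1$, and equals $\delta^2$ if $p=0$. Thus the second chain has weight $S'\le4S+1$.

*Rank.* Since (5) fails, $\|I-P_\ell\|_2^2<a_\ell$, and hence $\dim\ker\bar A_\ell<a_\ell/\delta$. Since $\operatorname{tr}R_\ell<4r$, fewer than $a_\ell$ eigenvalues of $R_\ell$ exceed $4r/a_\ell$. Therefore $\dim U_\ell\le2a_\ell/\delta$. At $a_{p+1}=\delta$, both counts are less than one, so $U_{p+1}=\{0\}$. In the same way, $\dim V_\ell\le2b_\ell/\delta$ and $V_1=\{0\}$.

It follows that $A_{p+1}=I$ and $B_1=I$. Summing geometric series gives

$$\operatorname{rank}(I-A_\ell)\le4a_\ell/\delta,\qquad\operatorname{rank}(I-B_\ell)\le4b_\ell/\delta.$$

The differences $A_\ell-A_{\ell-1}$ split $\mathbb R^n$ orthogonally, and the projections $I-B_\ell$ increase. Hence $\mathbf\Pi$ is a staircase, and

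$$\operatorname{rank}\mathbf\Pi\le\sum_{\ell=1}^p\operat{rank}(I-A_\ell)\operatorname{rank}(I-B_{\ell+1})\le\frac{16}{\delta^2}\sum_{\ell=1}^pa_\ell b_{\ell+1}=\frac{64S}{\delta^2}.$$

This proves (8).

*Trace.* In the notation (6), $\mathbf\Pi^\perp=\mathbf W(A,B)$. We have $A_\ell\le\bar A_\ell\le P_\ell/(1-\varepsilon)$, and likewise $B_\ell\le Q_\ell/(1-\varepsilon)$. The monotonicity of $\mathbf W$ and (7) give

$$\operatorname{tr}(\mathbf K\mathbf\Pi^\perp)\le(1-\varepsilon)^{-2}\big(\tau+\sqrt{3mS'}\big).$$

As $m$ is an integer, $3mS'\le192m\tau+1347m^2$. Therefore

$$\sqrt{3mS'}\le14\sqrt{m\tau}+37m\le\varepsilon\tau+(49/\varepsilon+37)m.$$

For $\varepsilon\le1/4$ we have $(1+\varepsilon)(1-\varepsilon)^{-2}\le1+5\varepsilon$ and $(49+37\varepsilon)(1-\varepsilon)^{-2}\le104$. This proves (9).

*Operator norm.* The pair $((1-\varepsilon)\bar A_\ell,(1-\varepsilon)\bar B_\ell)$ is $(a_\ell,b_\ell)$-admissible. By Lemma 4, for $\ell\le j$,

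$$c^{\ell j}_\nu\le(1-\varepsilon)^{-2}\sqrt{b_\ell a_j}\le2\sqrt{b_\ell a_j}.$$

Write $\mathbf\Pi^\perp$ as the sum of the mutually orthogonal projections $\mathbf E_\ell=(A_\ell-A_{\ell-1})\otimes B_\ell$. They satisfy $\mathbf E_\ell\le A_\ell\otimes B_\ell\le\bar A_\ell\otimes\bar B_\ell$. Omitting the superscripts $\ell j$, and viewing the first sum below as a row of operators times a column, we obtain

$$\begin{aligned}\|\mathbf E_\ell\mathbf K\mathbf E_j\|&\le\Big\|\sum_\nu c_\nu\,(A_\ell G_\nu\otimes I)(I\otimes T_\nu B_j)\Big\|\\&\le2\sqrt{b_\ell a_j}\;\Big\|\sum_\nu A_\ell G_\nu G_\nu^*A_\ell\Big\|^{1/2}\Big\|\sum_\nu B_jT_\nu^*T_\nu B_j\Big\|^{1/2}\\&\le2\sqrt{b_\ell a_j}\cdot\frac{4r\,2^{(j-\ell)/2}}{\sqrt{a_\ell b_j}}\;\le\;8r\,2^{-(j-\ell)/2}.\end{aligned}$$

The last line uses $\|A_\ell R_\ell A_\ell\|\le4r/a_\ell$, $\|B_jR_j'B_j\|\le4r/b_j$ and (3). The symmetric matrix of block norms has row sums at most $8r\sum_{i\in\mathbb Z}2^{-|i|/2}<50r$. This proves (10).

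*Cost.* We visit $O(L^2)$ grid points and perform $O(L^3)$ iterations at each. Since $\mathcal G(Q)=\sum_\nu\operatorname{tr}(T_\nu Q)G_\nu$ for the given terms of $\mathbf K$, and similarly for $\mathcal T$, one iteration costs $O(r(n^2+d^2)+n^3+d^3)$. Each of the $O(L^2)$ Schmidt decompositions is found by forming the two families of $r$ factors, orthonormalizing them, and decomposing the coefficient matrix. This costs $O(r^2(n^3+d^3))$. The remaining steps are cheaper. ∎

**Proof of Theorem 2:** Suppose first that $\tau_k(\mathbf K)>0$. Choose a power of two $\varepsilon'\in(\varepsilon/12,\varepsilon/6]$. Apply Theorem 9 with $\varepsilon'$, the benchmark $(rk,\tau_k(\mathbf K))$ and

$$\mu=\frac{\varepsilon'^2\,\tau_k(\mathbf K)}{104\,rk}.$$

If $\tau_k(\mathbf K)=0$, then $\mathbf K$ is supported on $\mathbb R^n\otimes\mathcal Y_0$ for a finite-dimensional $\mathcal Y_0$. Apply Theorem 9 in that space with accuracy parameter $1/4$ and $\mu\to0$. The ranks stay below $Crk$, and the residual traces tend to zero. In finite dimension the staircases form a compact set, so a limit point has the required properties. ∎

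**Proof of Theorem 3:** Take $\varepsilon=1/4$ and $\mu=\lambda/(100r)$, and let $k$ count the eigenvalues above $\lambda$. By (2) and (8), $\operatorname{rank}\mathbf\Pi\le Cr\,\mathcal N_{\mathbf K}(\lambda)$. By (10),

$$\mathbf K\le2\,\mathbf\Pi\mathbf K\mathbf\Pi+2\,\mathbf\Pi^\perp\mathbf K\mathbf\Pi^\perp\le2\|\mathbf K\|\,\mathbf\Pi+\lambda I.$$

For large $M$, the operators in the proof of Lemma 1 satisfy $G\otimes T\ge2\|\mathbf K\|\mathbf\Pi$ and $\mathcal N_{G\otimes T}(\lambda)\le2\operatorname{rank}\mathbf\Pi$. ∎

## 5. Function-valued Function Learning with Separable Kernels

White noise of level $\sigma>0$ means that the coordinates of the noise in an orthonormal basis are independent $N(0,\sigma^2)$ variables. A staircase uses finitely many coordinates, so it can be applied to such data even when $\mathcal Y$ is infinite-dimensional.

### 5.1 Smoothing the Observed Responses

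Let $\mathbf f\in\mathcal Y^n$ be centered Gaussian with covariance $\mathbf K$, and let $\mathbf y$ be $\mathbf f$ plus independent white noise of level $\sigma$. A self-adjoint smoother $\mathbf H$ has risk

$$\mathcal R(\mathbf H)=\mathbb E\|\mathbf H\mathbf y-\mathbf f\|^2=\operatorname{tr}(\mathbf K(I-\mathbf H)^2)+\sigma^2\operatorname{tr}(\mathbf H^2).$$

The least risk over all estimators is $\mathcal R^*=\sigma^2\mathcal N_{\mathbf K}(\sigma^2)$. It is attained by the posterior mean, which is the regularized least squares estimate with the kernel $K$ and $\lambda=\sigma^2$.

**Theorem 10.** *In this model, let $\mathbf\Pi$ be the output of Algorithm 1 for $\mu=\sigma^2$ and $\varepsilon=1/4$. Then*

$$\mathcal R(\mathbf\Pi)\le Cr\,\mathcal R^*\qquad\text{and}\qquad\mathcal R(\mathbf\Pi)\le C\inf_{\mathbf H}\mathcal R(\mathbf H),$$

*where the infimum is over all $\mathbf H=(G\otimes T)(G\otimes T+\lambda I)^{-1}$ with $G,T\ge0$, $T$ compact and $\lambda>0$.*

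**Proof:** By (8) and (9), $\mathcal R(\mathbf\Pi)\le C(\tau+\sigma^2m)$ for every benchmark. The first claim follows from (2) with $\eta=1$.

For the second, let $\mathbf\Pi_*$ be the spectral projection of $G\otimes T$ on $(\lambda,\infty)$. It is a staircase with $\mathbf\Pi_*\le4\mathbf H^2$ and $\mathbf\Pi_*^\perp\le4(I-\mathbf H)^2$. Hence $\mathcal R(\mathbf\Pi_*)\le4\mathcal R(\mathbf H)$, and we use the benchmark defined by $\mathbf\Pi_*$. ∎

**Remark 1.** The second inequality does not involve $r$. Choosing the best separable kernel for a given covariance is a nonconvex problem, and Algorithm 1 solves it within an absolute constant for every $\mathbf K$. Both inequalities hold at every noise level, and the cost depends only polylogarithmically on $\operatorname{tr}\mathbf K/\sigma^2$.

### 5.2 Generalization Analysis

We now predict $F(x_0)$ from $N$ examples $y_t=F(x_t)+\xi_t$, $t=1,\dots,N$.

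**Assumption 1.** The kernel $K$ is measurable and nonnegative, has trace-class values and separation rank at most $r$, and its reproducing kernel Hilbert space $\mathcal F$ is separable.

**Assumption 2.** $\|K(x,x)\|\le\kappa^2$ for all $x$.

**Assumption 3.** Given $F$, the pairs $(x_t,\xi_t)$, $0\le t\le N$, are independent and identically distributed. The inputs have an arbitrary fixed law $\rho$. Given $F$ and $x_t$, each $\langle\xi_t,v\rangle$ is centered with variance at most $\sigma^2\|v\|^2$.

Let $K_x:\mathcal Y\to\mathcal F$ be the adjoint of evaluation at $x$, and put $\Sigma=\mathbb E\,K_xK_x^*$. The values of $K$ span a finite-dimensional space, on which all norms are equivalent. Hence $\operatorname{tr}K(x,x)$ is bounded and $\Sigma$ is of trace class.

Given $\lambda>0$ and $\varepsilon\in\{1/4,1/8,\dots\}$, run Algorithm 1 on the block operator kernel matrix of $x_0,\dots,x_N$, with

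$$\mu=\frac{\varepsilon^3\lambda(N+1)}{100\,r}.$$

Writing $\Pi_{st}$ for the blocks of the output, predict

$$\widehat F(x_0)=\sum_{t=1}^N\Pi_{0t}\,y_t. \tag{11}$$

In other words, we apply the staircase after giving the test input a zero response. A similar device is used by Forster and Warmuth (2002). The predictor does not use $\rho$. It is transductive, since the staircase is computed with the test input included.

**Theorem 11.** *Suppose that Assumptions 1–3 hold.*

*(i) If $F\in\mathcal F$, $\|F\|_{\mathcal F}\le R$ and $\varepsilon=1/4$, then*

$$\mathbb E\|\widehat F(x_0)-F(x_0)\|^2\le\lambda R^2+C(\sigma^2+\kappa^2R^2)\,\frac{r\,\mathcal N_\Sigma(\lambda)}N.$$

*(ii) Let $F$ be a centered Gaussian process with covariance $K$, observed in independent white noise of level $\sigma$. Let $\mathcal R_n^*$ be the least mean squared prediction error attainable by any method from $n$ examples. If $\lambda=\sigma^2/n$ and*

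$$N\ge C\varepsilon^{-9}(1+\kappa^2/\sigma^2)\,rn,$$

*then*

$$\mathbb E\|\widehat F(x_0)-F(x_0)\|^2\le(1+15\varepsilon)\,\mathcal R_n^*.$$

**Proof:** See Appendix B. ∎

**Remark 2.** Part (i) has the form of the effective-dimension bound of Caponnetto and De Vito (2007) for targets in $\mathcal F$, with $N/r$ in place of $N$. If the eigenvalues of $\Sigma$ are $O(i^{-b})$ with $b>1$, it gives their rate $N^{-b/(b+1)}$. Part (ii) needs no assumption on the decay of the eigenvalues. Its competitor is the exact regularized least squares estimator with the nonseparable kernel $K$, since that estimator is the posterior mean.

## 6. A Composition Kernel that Attains the Factor $r$

Let $p\ge1$ and $r=2p-1$. The inputs are $\{0,\dots,p-1\}$, and $\mathcal Y=\mathbb R^p$. For a signal $w=(w_0,\dots,w_{2p-2})$, let

$$C_xw=(w_x,\dots,w_{x+p-1})$$

be its composition with the shift by $x$. Following the composition construction of Kadri et al., put $K(x,z)=C_xC_z^*$. This kernel depends only on $x-z$, has separation rank $r$, and satisfies $K(x,x)=I$. The corresponding Gaussian process is $F(x)=C_xw$ with $w$ standard normal, so its responses are windows of one signal.

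Call a predictor *coordinatewise* if it chooses an orthonormal basis $(v_j)$ of $\mathcal Y$ and estimates each $\langle F(x_0),v_j\rangle$ from the inputs and the scalar responses $\langle y_t,v_j\rangle$. The scalar rules may be nonlinear. The basis may depend on $K$ and on all inputs, including $x_0$, but not on the responses. This class contains (11), as well as regularized least squares with any separable kernel chosen without the responses.

**Theorem 12.** *Let $\mathbf K$ be the block operator kernel matrix of this kernel on all $p$ inputs. There is $\gamma>0$, depending on $p$, such that:*

*(i) $\operatorname{rank}\mathbf K=r$, and every staircase satisfies $\operatorname{tr}(\mathbf K\mathbf\Pi^\perp)\ge\gamma(p^2-\operatorname{rank}\mathbf\Pi)$.*

*(ii) If $0<\lambda\le\gamma/2$ and $\mathbf K\le G\otimes T+\lambda I$ with $G,T\ge0$, then $\mathcal N_{G\otimes T}(\lambda)\ge\frac r8\,\mathcal N_{\mathbf K}(\lambda)$.*

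*(iii) In the model of Theorem 11(ii) with uniform inputs and $\sigma=1$, and for all sufficiently large $n$, a coordinatewise predictor with error at most $2\mathcal R_n^*$ needs at least $rn/9$ examples.*

**Proof:** For a unit vector $v$, the matrix $\Gamma_v=\mathcal G(vv^*)$ is the Gram matrix of the $p$ shifts $C_x^*v$. These shifts are linearly independent, because a product of nonzero polynomials is nonzero. By compactness of the unit sphere, there is $\gamma>0$ with $\Gamma_v\ge\gamma I$ for all unit $v$. Note also that $p^2\ge r^2/4$.

(i) The windows determine $w$, so $\mathbf K$ has rank $r$. A staircase can be written as $\sum_{j=1}^p\Pi^{(j)}\otimes v_jv_j^*$, with projections $\Pi^{(j)}$ and an orthonormal basis $(v_j)$. Its residual trace is

$$\sum_j\operatorname{tr}\big(\Gamma_{v_j}(I-\Pi^{(j)})\big)\ge\gamma(p^2-\operatorname{rank}\mathbf\Pi).$$

(ii) Let $v$ be a unit eigenvector of $T$ with eigenvalue $t$. Restricting the inequality to $\mathbb R^p\otimes v$ gives $tG\ge(\gamma-\lambda)I\ge\lambda I$. Hence $\mathcal N_{G\otimes T}(\lambda)\ge p^2/2$, while $\mathcal N_{\mathbf K}(\lambda)\le r$.

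(iii) Let $\pi_i$ be the probability that a random window contains $w_i$. In $n$ examples, this coordinate is observed $n_i\sim\operatorname{Bin}(n,\pi_i)$ times. Thus

$$\mathcal R_n^*=\sum_i\pi_i\,\mathbb E\frac1{1+n_i}\le\frac r{n+1}.$$

Now take $N$ examples, of which $N_x$ have input $x$, and condition on all inputs. Given the scalar responses along a unit vector $v$, the variance of $\langle F(x_0),v\rangle$ is

$$\big[(\Gamma_v^{-1}+\operatorname{diag}(N_x))^{-1}\big]_{x_0x_0}\ge\frac1{\gamma^{-1}+N_{x_0}}.$$

Summing over a basis and applying Jensen's inequality shows that every coordinatewise predictor has error at least $p^2/(N+p/\gamma)$. An error of at most $2\mathcal R_n^*$ therefore requires $N\ge rn/8-p/\gamma$. ∎

Part (i) with $k=r$ shows that Theorem 2 can require rank $rk/4$. It also shows that every staircase has smoothing risk at least $\frac r4\mathcal R^*$ when $\sigma^2\le\gamma$. With parts (ii) and (iii), the linear dependence on $r$ is therefore optimal in Theorems 2, 3, 10 and 11(ii).

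## 7. Conclusion

We have compared separable kernels with arbitrary trace-class kernels of separation rank $r$. In the worst case, the loss is of order $r$ in the number of principal components and in the effective dimension. For Gaussian targets in white noise at a bounded signal-to-noise ratio, it is also of order $r$ in the number of examples. In that setting, a kernel with a fixed number of separable terms may be a better description of the data, but solving its block operator system exactly saves at most a constant factor in the sample size.

The separable kernel that we construct depends on the inputs and on the target accuracy, and the numerical constants in the proof are large. Smaller constants, the best dependence on $\varepsilon$, and the removal of the signal-to-noise factor from Theorem 11(ii) remain open. So does the comparison with optimal estimators when the noise is correlated along the response.

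## Appendix A. Proof of Lemma 7

Let $e_h=\operatorname{tr}\big(\mathbf K((P^{(h)}-P^{(h+1)})\otimes Q^{(h)})\big)$. By Lemma 6,

$$e_h=a\operatorname{tr}(I-Q^{(h)})-b\operatorname{tr}(I-P^{(h+1)})$$

is nonnegative and nonincreasing in $h$, and $e_0\le\operatorname{tr}\mathbf K$. Put $\omega=\tau+\sqrt{3mab}$. Lemma 5, applied to the single admissible pair $(P^{(h+1)},Q^{(h)})$, gives $b\operatorname{tr}(I-P^{(h+1)})\le\omega$. Hence

$$a\operatorname{tr}(I-Q^{(h)})\le e_h+\omega.$$

Let $Z_h=\mathcal T(P^{(h)})/a$. The function $Z\mapsto\ln\det(I+Z)$ is concave on positive trace-class operators, so

$$e_h=a\operatorname{tr}\big((I+Z_h)^{-1}(Z_h-Z_{h+1})\big)\le a\ln\det(I+Z_h)-a\ln\det(I+Z_{h+1}).$$

Every eigenvalue $z$ of $Z_h$ is at most $\operatorname{tr}\mathbf K/\delta$, and therefore

$$\ln(1+z)\le\big(1+\ln(1+z)\big)\frac z{1+z}\le L\,\frac z{1+z}.$$

Telescoping and the monotonicity of $e_h$ now give

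$$2L^2e_{h+2L^2}\le\sum_{i\ge h}e_i\le a\ln\det(I+Z_h)\le La\operatorname{tr}(I-Q^{(h)})\le L(e_h+\omega).$$

Thus $e_{h+2L^2}\le(e_h+\omega)/(2L)$. After $L$ applications,

$$e=e_{2L^3}\le\frac{\operatorname{tr}\mathbf K}{(2L)^L}+\frac\omega{2L-1}\le\frac{\min(1,\operatorname{tr}\mathbf K)+\omega}L,$$

where we used $2^L\ge\operatorname{tr}\mathbf K$. Every benchmark satisfies $\min(1,\operatorname{tr}\mathbf K)\le m+\tau$, which completes the proof. ∎

## Appendix B. Proof of Theorem 11

*Reduction to smoothing.* Algorithm 1 commutes with permutations of the inputs. In particular, the sums in its fourth step do not depend on the choice of Schmidt decompositions, because each family of factors is an orthonormal basis of a uniquely determined space.

Let $\mathbf f=(F(x_t))_{t=0}^N$, and let $\mathbf y$ include the unobserved response $y_0$. Let $\mathbf\Delta$ be the block diagonal part of $\mathbf\Pi$. Both $\|\mathbf\Delta\|_2^2$ and $\|\mathbf\Pi-\mathbf\Delta\|_2^2$ are at most $\operatorname{rank}\mathbf\Pi$. By exchangeability and Assumption 3,

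$$\begin{aligned}(N+1)\,\mathbb E\|\widehat F(x_0)-F(x_0)\|^2&=\mathbb E\|(\mathbf\Pi-\mathbf\Delta)\mathbf y-\mathbf f\|^2\\&\le(1+\varepsilon)\,\mathbb E\|\mathbf\Pi^\perp\mathbf f\|^2+(1+1/\varepsilon)\,\mathbb E\|\mathbf\Delta\mathbf f\|^2+\sigma^2\,\mathbb E\operatorname{rank}\mathbf\Pi.\end{aligned} \tag{12}$$

*From the sample to the population.* The operator $\mathbf K$ has the same nonzero eigenvalues as $\sum_{t=0}^NK_{x_t}K_{x_t}^*$. Taking the trace of this sum on the complement of the $k$ leading eigenvectors of $\Sigma$ gives

$$\mathbb E\,\tau_k(\mathbf K)\le(N+1)\,\tau_k(\Sigma),$$

as in Shawe-Taylor et al. (2005). Write $\mathcal N=\mathcal N_\Sigma(\lambda)$, and let $k$ count the eigenvalues of $\Sigma$ above $\varepsilon\lambda$. By (2), $k\le2\mathcal N/\varepsilon$ and $\tau_k(\Sigma)\le(1+\varepsilon)\lambda\mathcal N$. Substituting these bounds and the value of $\mu$ in (8)–(10) gives

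$$\mathbb E\operatorname{rank}\mathbf\Pi\le C\varepsilon^{-7}r\mathcal N,\qquad\frac{\mathbb E\operatorname{tr}(\mathbf K\mathbf\Pi^\perp)}{N+1}\le(1+10\varepsilon)\lambda\mathcal N,\qquad\frac{\|\mathbf\Pi^\perp\mathbf K\mathbf\Pi^\perp\|}{N+1}\le\varepsilon^3\lambda. \tag{13}$$

*Part (i).* The reproducing property gives $\mathbf f\mathbf f^*\le R^2\mathbf K$ and $\|F(x)\|\le\kappa R$. Hence

$$\|\mathbf\Pi^\perp\mathbf f\|^2\le R^2\|\mathbf\Pi^\perp\mathbf K\mathbf\Pi^\perp\|,\qquad\|\mathbf\Delta\mathbf f\|^2\le\kappa^2R^2\operatorname{rank}\mathbf\Pi.$$

The claim follows from (12) and (13).

*Part (ii).* Given the inputs, $\|\mathbf\Pi^\perp\mathbf f\|^2$ has mean $\operatorname{tr}(\mathbf K\mathbf\Pi^\perp)$, and $\|\mathbf\Delta\mathbf f\|^2$ has mean

$$\sum_t\operatorname{tr}\big(\Pi_{tt}K(x_t,x_t)\Pi_{tt}\big)\le\kappa^2\operatorname{rank}\mathbf\Pi.$$

By (12), (13) and the conditions on $\lambda$ and $N$,

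$$\mathbb E\|\widehat F(x_0)-F(x_0)\|^2\le(1+14\varepsilon)\lambda\mathcal N+C\varepsilon^{-8}(\sigma^2+\kappa^2)\frac{r\mathcal N}N\le(1+15\varepsilon)\lambda\mathcal N.$$

It remains to show that $\mathcal R_n^*\ge\lambda\mathcal N$. This is the bound of Opper and Vivarelli (1999), and its proof extends to functional responses. Expand $F$ in an orthonormal basis of $\mathcal F$ with independent standard normal coefficients. After $n$ examples, their posterior covariance is $(I+\sigma^{-2}\sum_{t=1}^nK_{x_t}K_{x_t}^*)^{-1}$. Since inversion is operator convex,

$$\mathcal R_n^*=\mathbb E\operatorname{tr}\Big(\Sigma\Big(I+\sigma^{-2}\sum_{t=1}^nK_{x_t}K_{x_t}^*\Big)^{-1}\Big)\ge\operatorname{tr}\big(\Sigma(I+\Sigma/\lambda)^{-1}\big)=\lambda\mathcal N.\qquad∎$$
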